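\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,times,enumitem,cite}

\def\bbeta{\bm{\beta}}
\def\bhat{\widehat\bbeta}
\def\beps{\bm{\epsilon}}
\def\by{\bm{y}}
\def\bX{\bm{X}}
\def\bI{\bm{I}}
\def\bA{\bm{A}}
\def\bC{\bm{C}}
\def\bT{\bm{T}}
\def\bW{\bm{W}}
\def\reals{\mathbb{R}}
\def\torus{\mathbb{T}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\T{\top}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{myTheorem}{Theorem}
\newtheorem{myLemma}{Lemma}
\newtheorem{myProposition}{Proposition}
\newtheorem{myCorollary}{Corollary}

\begin{document}

\title{Weight-Tied Unrolled Networks Have\\ No Spurious Local Minima in Function Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neumann networks and unrolled optimization methods solve linear inverse problems by applying one learned map several times. Because the map is composed with itself, the squared-error risk is nonconvex even when the map ranges over all smooth functions. We prove that every local minimizer of this risk in the $C^1$ norm nevertheless computes the Bayes estimator given the network's input. This holds for every forward operator, every number of blocks, and every distribution of images and noise with finite second moments. We then study the skip connections of Neumann networks, which were hypothesized to ease training. For twice differentiable blocks, every second-order stationary point of a Neumann network is Bayes optimal, except on inputs that the block carries exactly onto a cycle of length at least two. Without the skip connections there are suboptimal points at which no descent appears below an order equal to the depth. For smooth contractive blocks and a Lipschitz Bayes estimator we bound the excess risk by the gradient and the negative curvature, up to a truncation error that decays geometrically with depth. In that regime unrolled gradient descent needs only the gradient term, while Neumann networks need both. We also give a finite-width version for finite training sets and a generic fixed hidden layer.
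\end{abstract}

\section{Training a Shared Regularizer}

Suppose an image $\bbeta\in\reals^p$ is to be estimated from measurements $\by=\bX\bbeta+\beps$, where $\bX\in\reals^{m\times p}$ is known and $\beps$ is noise. Many learned solvers consist of $B$ blocks, each combining a linear step built from $\bX$ with one trainable map $R:\reals^p\to\reals^p$. The same $R$ is used in every block, and the whole network is trained to minimize reconstruction error. Examples include unrolled gradient descent with shared weights, MoDL \cite{modl}, and the Neumann networks of Gilton, Ongie and Willett \cite{gow}.

Gilton, Ongie and Willett show that a good $R$ exists for images in a union of subspaces, and ask whether training can find it. They also hypothesize that the skip connections of a Neumann network give it a better optimization landscape than unrolled gradient descent. Their evidence on both points is experimental.

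Training is nonconvex for two reasons. The first is that $R$ is a neural network. The second is particular to unrolling: $R$ is composed with itself. This second difficulty remains however expressive $R$ is. Fitting a given estimator resembles extracting a $B$th root of a map under composition, and such roots often do not exist. For instance, a strictly decreasing function on $\reals$ is not of the form $F\circ F$ for any continuous $F$. So we ask: {\em can sharing one learned map across blocks trap training at a suboptimal estimator, and what do skip connections change?}

In this paper we answer these questions when $R$ ranges over all smooth maps with bounded derivatives. Optimality always refers to the posterior mean given the network's input, which is a linear function of $\by$. In particular,
\begin{itemize}[leftmargin=*]
\item Every local minimizer in the $C^1$ norm is Bayes optimal (Theorem~\ref{thm:min}). This covers Neumann networks, their preconditioned form, unrolled gradient descent and MoDL. There is no condition on $\bX$ or $B$, and the data need only have finite second moments.
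\item For Neumann networks with $C^2$ blocks, two derivatives of the risk suffice at every depth. A stationary point without negative curvature is Bayes optimal at almost every input that does not land on a cycle of the block (Theorem~\ref{thm:saddle}). The exception cannot be removed. With the skip connections deleted, there are points with no descent below order $B$.
\item For smooth contractive blocks and a Lipschitz Bayes estimator, these statements become inequalities with polynomial constants and a geometric truncation error (Theorem~\ref{thm:quant}). Here the hypothesized ranking is reversed in one precise sense: a small gradient certifies a deep gradient descent network, but it does not certify a Neumann network.
\item For $N$ training samples, the conclusions of the first two items hold for the output weights of a $\tanh$ network with $NB(2p+1)$ generic fixed hidden units (Corollary~\ref{cor:finite}).
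\end{itemize}

\section{Previous Work}

We review work on the training of unrolled networks, work on landscapes without weight sharing, and the sources of our techniques.

\subsection{Training Unrolled Networks}
The survey \cite{survey} describes optimization guarantees for unrolled networks as scarce. Shah et al.\ \cite{shah} prove that sufficiently overparameterized unrolled ISTA and ADMM networks fit a finite training set near their random initialization. Karan et al.\ \cite{karan} prove that unrolled approximate message passing can be trained to match its Bayes version. Their result concerns Gaussian $\bX$ and product priors, and each layer has its own denoiser, trained in turn. For equilibrium models, which share weights, global convergence is known in the linear case \cite{kawaguchi} and in an overparameterized regime \cite{ling}. These works give convergence guarantees, which we do not. Our results describe local minima and stationary points anywhere in the landscape, for a shared nonlinear map and an arbitrary inverse problem.

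\subsection{Landscapes without Weight Sharing}
The closest result in function space is due to Bartlett, Evans and Long \cite{bel}. They show that critical points of the squared error of a composition of near-identity maps are global minimizers, for realizable targets. There each layer can be perturbed separately. With a shared map, one perturbation acts in all blocks and its effects can cancel.

Li et al.\ \cite{li} observed that skip connections smooth the plotted loss. Nguyen, Mukkamala and Hein \cite{nmh} prove that enough skip connections to the output remove bad valleys on a finite training set. Zimmermann et al.\ \cite{zimmermann} study the removal of spurious minima by a skip connection in shallow networks with planar features. The skip connections of a Neumann network have no trainable weights, and they act through a different mechanism. Finally, a parameterization can create local minima that are absent in function space \cite{levin}. Our function-space results isolate the effect of weight sharing from this phenomenon.

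\subsection{Oscillating Perturbations}
Testing a minimizer against small, rapidly oscillating perturbations is the classical route to the Legendre--Hadamard condition \cite{morrey}. The limit that we take is in the spirit of two-scale convergence \cite{allaire}. In Corollary~\ref{cor:finite} we also use the device of moving along a level set, familiar from deep linear networks \cite{laurent}, and a dimension count of the kind used by Sontag \cite{sontag}.

\section{Unrolled Networks}

\subsection{Network Architectures}
Let $u\in\reals^p$ be the input of the network and let $F:\reals^p\to\reals^p$ be its {\em block}. We consider networks of the form
\begin{equation}\label{eq:net}
x_0=u,\qquad x_{j+1}=F(x_j)+\bA_ju\quad(0\le j<B),\qquad \bhat_F(u)=\sum_{j=0}^B\bC_jx_j,
\end{equation}
where $\bA_j,\bC_j$ are fixed $p\times p$ matrices and $\bC_B$ is invertible. For a step size $\eta>0$, put
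\[
u=\eta\bX^\T\by,\qquad F(x)=(\bI-\eta\bX^\T\bX)x-\eta R(x).
\]
Three cases of \eqref{eq:net} are
\begin{align*}
&\text{the Neumann network:}&x_{j+1}&=F(x_j),&\bhat_F&=x_0+\dots+x_B,\\
&\text{the gradient descent network:}&x_{j+1}&=F(x_j)+u,&\bhat_F&=x_B,\\
&\text{the plain network:}&x_{j+1}&=F(x_j),&\bhat_F&=x_B.
\end{align*}
The plain network is the Neumann network with its skip connections deleted.

Other architectures differ only in how $u$ and $F$ are formed. Let $\bT_\lambda=(\bX^\T\bX+\lambda\bI)^{-1}$ with $\lambda>0$, and take $u=\bT_\lambda\bX^\T\by$. The preconditioned network of \cite{gow} is the Neumann network with $F=\lambda\bT_\lambda-R$. MoDL is the gradient descent network with $F=\lambda\bT_\lambda R$. In every case $R\mapsto F$ is an invertible affine change of variables, so we work with $F$. We hold $\eta$ and $\lambda$ fixed. A point that is locally optimal when they are trained as well is locally optimal in $F$.

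\subsection{Risk and Stationary Points}
Throughout, $(\bbeta,u)$ has an arbitrary joint law with finite second moments. This includes the empirical law of a training set. We write $|\cdot|$ for Euclidean and operator norms, $P$ for the law of $u$, and
\[
f(u)=\E[\bbeta\mid u]
\]
for the {\em Bayes estimator}. For the inputs above, $f(u)=\E[\bbeta\mid\by]$ if $\bX$ has full row rank, if there is no noise, or if the noise is white Gaussian and independent of $\bbeta$. The risk is
\[
\cL(F)=\tfrac12\E|\bhat_F(u)-\bbeta|^2=\cL^*+\tfrac12\E|e(u)|^2,\qquad e=\bhat_F-f,
\]
where $\cL^*$ is the risk of $f$.

Let $\cF^k$ be the class of $C^k$ maps $\reals^p\to\reals^p$ whose derivatives of orders $1,\dots,k$ are bounded. The ELU networks used in the imaging experiments of \cite{gow} lie in $\cF^1$, and $\tanh$ and softplus networks lie in $\cF^2$. We measure perturbations in the $C^1$ norm
\[
\|g\|=\sup|g|+\sup|Dg|,
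\]
and write $C^1_b$ for the $C^1$ maps of finite norm. For $F\in\cF^2$ and $g\in C_c^\infty$, let $\cL'[g]$ and $\cL''[g]$ be the first two derivatives of $t\mapsto\cL(F+tg)$ at $t=0$. The size of the gradient and of the negative curvature are
\[
\varepsilon_1=\sup_{g\in C_c^\infty,\ \|g\|\le1}|\cL'[g]|,\qquad
\varepsilon_2=\sup_{g\in C_c^\infty,\ \|g\|\le1}\bigl(-\cL''[g]\bigr)\ \ge0 .
\]
We call $F$ {\em stationary} if $\varepsilon_1=0$, and {\em second-order stationary} if $\varepsilon_1=\varepsilon_2=0$.

\section{Theory}

We state the results here together with the main ideas. The proofs are in the Appendix.

\subsection{Local Minima}

\begin{myTheorem}\label{thm:min}
Consider any network of the form \eqref{eq:net}, and let $F\in\cF^1$. Suppose there is $\varepsilon>0$ such that $\cL(F+g)\ge\cL(F)$ for all $g\in C_c^\infty$ with $\|g\|<\varepsilon$. Then $\bhat_F(u)=f(u)$ almost surely, and so $\cL(F)=\cL^*$.
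\end{myTheorem}

Equivalently, every network that is not Bayes optimal can be improved by changing its block and the Jacobian of its block by arbitrarily little. We do not assume that $f$ is realizable. The block may merge different inputs, and different blocks may see the same states.

The idea is to perturb $F$ by $\xi^{-1}G(x,\xi\Theta(x))$, where the profile $G$ is periodic in its second argument and $\Theta(x)$ lists the states that the network visits from input $x$. After averaging over the frequency $\xi$, the change in risk times $\xi$ tends to a number $I(G)$. The same number is obtained as $\xi\to+\infty$ and as $\xi\to-\infty$, so at a local minimizer $I(G)=0$ for small profiles. Analyticity in the amplitude extends this to all profiles, however steep. But a steep profile can record, in the position of a state within one period, which block the state has reached and which correction it needs. It can then act in the last block alone. This gives $I(G)<0$ unless $e=0$.

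The theorem relies on nonlinear perturbations even if $f$ is linear. Take $p=1$, $B=2$ and $f(u)=u/2$. A linear block $F(x)=ax$ gives the Neumann estimator $(1+a+a^2)u$, so the best linear block has slope $3/4$ at the output. By Theorem~\ref{thm:min}, it is not a local minimizer unless $u=0$ almost surely.

\subsection{Saddle Points of Neumann Networks}
Theorem~\ref{thm:min} does not say how many derivatives are needed to find a descent direction. This is where the architecture matters. Write $F^n$ for the $n$-fold composition of $F$. Call an input $u$ {\em cycling} if some iterate $F^n(u)$, $n\ge0$, is a periodic point of $F$ of least period at least two.

\begin{myTheorem}\label{thm:saddle}
Let $F\in\cF^2$ be a second-order stationary point of the risk of a Neumann network with any number of blocks. Then $\bhat_F(u)=f(u)$ for $P$-almost every input $u$ that is not cycling. In particular, $\cL(F)=\cL^*$ if the cycling inputs have probability zero.
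\end{myTheorem}

There are no cycling inputs if $F$ is a contraction. There are also none if $F$ is a gradient step that strictly decreases some function away from its fixed points. For the standard Neumann block, this is so when $R=\nabla r$ and $\eta\sup|\bX^\T\bX+\nabla^2r|<2$.

Second-order stationarity does not depend on a choice of norm. If $u$ is bounded, it is even enough to test it on $\tanh$ networks with one hidden layer, because these are dense in $C^1$ on compact sets \cite[Theorem 4.1]{pinkus}. So for bounded inputs, a suboptimal Neumann network without cycling inputs can be improved by adding finitely many neurons to $R$, with arbitrarily small output weights.

The skip connections enter through backpropagation. Let $J_j=DF(x_j)$. The error signal that arrives at the state $x_j$ is
\begin{equation}\label{eq:adj}
\lambda_{B+1}=0,\qquad \lambda_j=e+J_j^\T\lambda_{j+1}\quad(1\le j\le B).
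\end{equation}
The gradient detects $\lambda_1$. The Hessian detects $\lambda_2$, through a pair of waves whose phases match across one block. By \eqref{eq:adj}, $e=\lambda_1-J_1^\T\lambda_2$, so these two signals determine the error whatever the later Jacobians are. Most of the proof deals with the fact that the same perturbation also acts in the other blocks.

\subsection{Comparison of Architectures with Contractive Blocks}
A Neumann series is guaranteed to converge when its block is a contraction. In this regime we can compare the architectures quantitatively.

\begin{myTheorem}\label{thm:quant}
Let $\gamma\in[\frac12,1)$ and $M\ge1$. Suppose $F\in\cF^2$, the Bayes estimator has a version $f\in\cF^1$, and
\[
\sup|DF|\le\gamma,\qquad \sup|D^2F|,\ \ |F(0)|,\ \ \sup|Df|,\ \ |f(0)|,\ \ (\E|u|^3)^{1/3}\ \le M.
\]
Then
\begin{align}
(\cL(F)-\cL^*)^2&\le C\,(\varepsilon_1+\gamma^B)&&\text{for the gradient descent network,}\label{eq:gdn}\\
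(\cL(F)-\cL^*)^2&\le C\,(\varepsilon_1+\sqrt{\varepsilon_2}+\gamma^B)&&\text{for the Neumann network,}\label{eq:nn}
\end{align}
where $C$ is bounded by a universal polynomial in $p$, $B$, $M$ and $(1-\gamma)^{-1}$.
\end{myTheorem}

The conditions on $f$ and $u$ hold, for some $M$, whenever the images are bounded and the noise is independent white Gaussian of variance $\sigma^2>0$. Indeed, for $u=\eta\bX^\T\by$, the Jacobian $Df$ is the posterior covariance divided by $\eta\sigma^2$. The next result shows that the differences between the three networks are real.

\begin{myProposition}\label{prop:sharp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For the plain network and any data, the constant block $F\equiv\E\bbeta$ satisfies $\cL(F+tg)\ge\cL(F)-O(|t|^B)$ for every $g\in C_c^\infty$. For $B\ge3$ it is therefore second-order stationary, although it ignores the measurements.
\item There are an inverse problem and a block satisfying the assumptions of Theorem~\ref{thm:quant} with $\gamma=3/4$ such that, for every $B\ge3$, the Neumann network is stationary and has excess risk $1/54$.
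\item For $B=4$ there is a second-order stationary Neumann network with positive excess risk. Hence cycling inputs must be excluded in Theorem~\ref{thm:saddle}.
\end{enumerate}
\end{myProposition}

Thus, under the assumptions of Theorem~\ref{thm:quant} and up to the truncation error, suboptimality can be detected with one derivative for the gradient descent network and with two for the Neumann network. One derivative is not enough for the Neumann network, and $B-1$ are not enough for the plain network.

\subsection{Networks of Finite Width}
Now let the data be $N$ training pairs with distinct inputs. Let the block be
\[
F_{\bW}(x)=F_0(x)+\sum_{k=1}^n\bW_k\tanh(\ip{a_k}{x}+b_k),
\]
where $F_0$ is a fixed linear map, the hidden weights $(a_k,b_k)\in\reals^{p+1}$ are fixed, and the output weights $\bW_k\in\reals^p$ are trained. The loss is still nonconvex in $\bW$ in general.

\begin{myCorollary}\label{cor:finite}
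Let $n\ge NB(2p+1)$. For Lebesgue almost every choice of hidden weights, the following hold for every such training set.
\begin{enumerate}[label=(\alph*)]
\item For every network of the form \eqref{eq:net}, every local minimizer in $\bW$ has zero training loss.
\item For the Neumann network and almost every initial $\bW$, gradient flow either is unbounded or converges to a network that fits every non-cycling training input exactly.
\end{enumerate}
\end{myCorollary}

\section{Discussion and Conclusions}

In the $C^1$ norm, composing a learned map with itself creates no spurious local minima, for any linear inverse problem and any depth. So at this level Neumann networks and unrolled gradient descent cannot differ. They do differ in their saddle points. The skip connections of \cite{gow} make suboptimality visible to the Hessian, away from cycles, whereas deleting them can hide it up to order $B$. For deep contractive networks, feeding the measurements into every block does better still, and makes suboptimality visible to the gradient. This comparison concerns stationary points. It does not contradict the wider basins observed in \cite{gow} for a particular parameterization.

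Several questions remain. The perturbations in Theorem~\ref{thm:min} can have large second derivatives, and we do not know whether that theorem holds without conditions in the $C^2$ norm. The quantities in Theorem~\ref{thm:quant} are measured in function space, and converting them into gradients with respect to weights requires a sufficiently rich architecture. We have not treated convolutional constraints, and we have not shown that training trajectories stay bounded.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Throughout, $x_j=x_j(u)$ denotes the states of the unperturbed network, defined for every $u\in\reals^p$, and $J_j=DF(x_j)$.

\subsection{Proof of Theorem \ref{thm:min}}

Let $\Lambda=\max(1,\sup|DF|)$. Mollification does not increase $\|g\|$, and $\cL(F+g)$ is continuous under uniform convergence to a Lipschitz $g$. So the hypothesis holds for all $g\in C_c^1$ with $\|g\|<\varepsilon$.

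Let $\torus=\reals/\mathbb Z$ and define
\[
\Theta(x)=(x_0(x),\dots,x_{B-1}(x))\in(\reals^p)^B .
\]
This map is $C^1$ with bounded derivative, and its block number $0$ is the identity. A {\em profile} is a continuous, compactly supported map $G:\reals^p\times(\torus^p)^B\to\reals^p$. It is {\em trigonometric} if it is a trigonometric polynomial in its second argument with coefficients in $C_c^\infty$.

For a profile $G$, an input $u$ and phases $\phi=(\phi_0,\dots,\phi_{B-1})$ with $\phi_j\in(\torus^p)^B$, define
\begin{equation}\label{eq:micro}
d_0=0,\qquad d_{j+1}=J_jd_j+G\bigl(x_j,\ \phi_j+D\Theta(x_j)d_j\bigr),
\end{equation}
and $Q_G(u,\phi)=\ip{e(u)}{\sum_j\bC_jd_j}$. Then $|d_j|\le B\Lambda^B\sup|G|$. Hence
\begin{equation}\label{eq:dom}
|Q_G(u,\phi)|\le C_1|e(u)|\sup|G|,
\end{equation}
with $C_1$ independent of $G$.

\paragraph{Step 1: the high-frequency limit.}
Let $G$ be trigonometric. For real $\xi$ with $|\xi|\ge1$, put
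\[
g_\xi(x)=\xi^{-1}G(x,\xi\Theta(x)),\qquad \phi^\xi(u)=\bigl(\xi\Theta(x_j(u))\bmod1\bigr)_{j<B}.
\]
Then $g_\xi\in C^1_c$, and $\|g_\xi\|$ is bounded uniformly in $\xi$. We claim that
\begin{equation}\label{eq:limit}
\xi\,[\cL(F+g_\xi)-\cL(F)]-\E\,Q_G(u,\phi^\xi(u))\longrightarrow0\qquad\text{as }|\xi|\to\infty .
\end{equation}
Write the perturbed states as $x_j+\tilde d_j/\xi$. Then $\tilde d_0=0$ and
\[
\tilde d_{j+1}=\xi\,[F(x_j+\tilde d_j/\xi)-F(x_j)]+G\bigl(x_j+\tilde d_j/\xi,\ \xi\Theta(x_j+\tilde d_j/\xi)\bigr).
\]
So $|\tilde d_j|\le B\Lambda^B\sup|G|$. Fix $u$. Since $F$ and $\Theta$ are differentiable and $G$ is uniformly continuous, induction on $j$ gives $\tilde d_j-d_j(u,\phi^\xi(u))\to0$. Also,
\[
\xi\,[\cL(F+g_\xi)-\cL(F)]=\E\Bigl\langle e,\sum_j\bC_j\tilde d_j\Bigr\rangle+O(1/|\xi|).
\]
Dominated convergence proves \eqref{eq:limit}.

For fixed $u$, the map $\xi\mapsto\phi^\xi(u)$ is a linear flow on a torus. Its time averages over $[1,\Xi]$ and over $[-\Xi,-1]$ converge weakly, as $\Xi\to\infty$, to the {\em same} probability measure $\nu_u$. Indeed, a character evaluated along the flow has the form $\exp(\mathrm ic\xi)$, and both of its averages tend to $\one\{c=0\}$. Let $\nu(du,d\phi)=P(du)\nu_u(d\phi)$, and for any profile define
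\[
I(G)=\int Q_G\,d\nu .
\]
By \eqref{eq:dom}, $I(G)$ is the limit of both averages of $\E\,Q_G(u,\phi^\xi(u))$.

\paragraph{Step 2: $I$ vanishes on every profile.}
Let $G$ be trigonometric. For all sufficiently small real $t$ we have $\cL(F+tg_\xi)\ge\cL(F)$ for every $|\xi|\ge1$. Apply \eqref{eq:limit} to $tG$. Averaging over positive $\xi$ gives $I(tG)\ge0$, and averaging over negative $\xi$ gives $I(tG)\le0$. So $I(tG)=0$ for small $t$.

Now let $t$ be complex in the recursion \eqref{eq:micro} for $tG$. The first argument of $G$ does not depend on $t$, and $G$ is entire in its second argument. By induction, each $d_j$ is entire in $t$ and bounded on bounded sets of $t$, uniformly in $(u,\phi)$. Hence $t\mapsto I(tG)$ is entire, and so $I(G)=0$.

Every profile is a uniform limit of trigonometric ones, by mollification in the first argument and Fej\'er summation in the second. Along such a sequence the $d_j$ converge pointwise. By \eqref{eq:dom}, $I(G)=0$ for every profile.

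\paragraph{Step 3: a profile that acts in the last block.}
Let $\theta_j\in\torus^p$ be block number $j$ of $\phi_0$. On the flow, $\theta_j$ and block number $0$ of $\phi_j$ both equal $\xi x_j$. So they agree $\nu$-almost surely. Consequently, at step $j$ of \eqref{eq:micro}, block number $0$ of the second argument of $G$ is $\theta_j+d_j$.

Fix $\delta\in(0,1/4)$. Put $r_B=\delta$ and $t_B=-\bC_B^\T e/|\bC_B^\T e|$, with $t_B=0$ where $e=0$. For $k=B-1,\dots,1$ we construct a radius $r_k$ and a Borel function $t_k$ of $(u,\phi_0)$ with values in the unit ball. Suppose $r_{k+1}$ and $t_{k+1}$ are given, and let $s_k=r_{k+1}/(4\Lambda)$.
\begin{itemize}[leftmargin=*]
\item Choose a finite $(r_{k+1}/2)$-net of the unit ball of $\reals^p$, and call its elements labels.
\item Choose a finite set $S_k\subset\torus^p$ and give each of its points one label, so that every point of $\torus^p$ is within $s_k$ of a point with any prescribed label. The laws of $\theta_0,\dots,\theta_{B-1}$ under $\nu$ have countably many atoms, and we choose $S_k$ to avoid them.
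\item Choose $r_k\in(0,s_k]$ so small that the closed $r_k$-balls around the points of $S_k$ are disjoint and
\[
\nu\{\operatorname{dist}(\theta_j,S_k)\le2r_k\text{ for some }j\}\le\delta .
\]
Call these the balls of level $k$.
\item Choose $t_k$ measurably with $|t_k|\le s_k$, so that $\theta_k+t_k$ is a point of $S_k$ whose label is within $r_{k+1}/2$ of $t_{k+1}$.
\end{itemize}
Discard every ball that meets a ball of higher level. The remaining balls are pairwise disjoint.

Call $(u,\phi_0)$ good if $\operatorname{dist}(\theta_j,S_k)>2r_k$ for all $j$ and $k$. For a good pair, the level-$k$ ball centered at $\theta_k+t_k$ is not discarded. Indeed, it lies within $2s_k\le r_{k+1}/2$ of $\theta_k$, while a ball of level $k'>k$ is at distance more than $r_{k'}\ge r_{k+1}$ from $\theta_k$.

By Lusin's theorem there is a compact set $K$ of good pairs, of $\nu$-probability at least $1-B\delta$, on which $t_1$ is continuous. Choose $M_0$ with $|x_j(u)|\le M_0$ on $K$ for all $j$. Define $G=t_1$ on $K$. If $|x|\le M_0$ and block number $0$ of $\vartheta$ lies in a remaining ball, let $G(x,\vartheta)$ be the label of its center. These prescriptions are continuous on finitely many disjoint compact sets. By Tietze's theorem they extend to a profile with $\sup|G|\le1$.

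We claim that $|d_k-t_k|\le r_k$ for $1\le k\le B$, almost surely on $K$. For $k=1$ we have $d_1=G(u,\phi_0)=t_1$. Suppose the claim holds for some $k<B$. Then $\theta_k+d_k$ lies in the ball centered at $\theta_k+t_k$, so $G$ returns a label within $r_{k+1}/2$ of $t_{k+1}$. Moreover $|d_k|\le2s_k$, so $|J_kd_k|\le r_{k+1}/2$. The claim for $k+1$ follows.

Thus on $K$ we have $|d_k|\le\delta$ for $k<B$, and $|d_B-t_B|\le\delta$. Off $K$ we use \eqref{eq:dom} and the integrability of $|e|$. As $\delta\to0$, this gives $I(G)\to-\E|\bC_B^\T e|$. By Step 2 the limit is zero. Since $\bC_B$ is invertible, $e=0$ almost surely.\qed

\subsection{The Hessian of a Neumann Network}

Let $F\in\cF^2$. For $i<j$ put $J_{j,i}=J_{j-1}\cdots J_{i+1}$, with $J_{i+1,i}=\bI$. The derivative of $x_j$ in the direction $g$ is $d_j=\sum_{i<j}J_{j,i}\,g(x_i)$. Differentiating the recursion twice and using \eqref{eq:adj} gives
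\begin{align}
\cL'[g]&=\E\sum_{i<B}\ip{\lambda_{i+1}}{g(x_i)},\label{eq:first}\\
\cL''[g]&=\E\Bigl|\sum_{j\le B}d_j\Bigr|^2+\E\sum_{j<B}\ip{\lambda_{j+1}}{D^2F(x_j)[d_j,d_j]}\nonumber\\
&\qquad+2\,\E\sum_{i<j<B}\ip{\lambda_{j+1}}{Dg(x_j)J_{j,i}\,g(x_i)}.\label{eq:second}
\end{align}
We use these formulas to define $\cL'$ and $\cL''$ on $C^1_b$. By truncation, mollification and dominated convergence,
\begin{equation}\label{eq:ext}
|\cL'[g]|\le\varepsilon_1\|g\|,\qquad\cL''[g]\ge-\varepsilon_2\|g\|^2\qquad(g\in C^1_b).
\end{equation}
The first inequality holds for the gradient descent network for the same reason. For vectors $a,\omega,c$, abbreviate
\[
[a,\omega,c]_{ij}=\ip{\lambda_{j+1}}{a}\,\ip{\omega}{J_{j,i}\,c}.
\]

\begin{myLemma}\label{lem:waves}
Let $w,\tilde w\in C^1_b$, and let $\theta,\tilde\theta$ be real $C^1$ functions with bounded gradients. Put $g_\tau=w\sin(\theta+\tau)+\tilde w\cos(\tilde\theta+\tau)$. The average of $\cL''[g_\tau]$ over $\tau\in[0,2\pi]$ equals
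\begin{align*}
\E\sum_{i<j<B}\Bigl\{\ &[w(x_j),\nabla\theta(x_j),w(x_i)]_{ij}\,\sin\bigl(\theta(x_i)-\theta(x_j)\bigr)\\
+\ &[\tilde w(x_j),\nabla\tilde\theta(x_j),\tilde w(x_i)]_{ij}\,\sin\bigl(\tilde\theta(x_i)-\tilde\theta(x_j)\bigr)\\
+\ &[w(x_j),\nabla\theta(x_j),\tilde w(x_i)]_{ij}\,\cos\bigl(\theta(x_j)-\tilde\theta(x_i)\bigr)\\
-\ &[\tilde w(x_j),\nabla\tilde\theta(x_j),w(x_i)]_{ij}\,\cos\bigl(\tilde\theta(x_j)-\theta(x_i)\bigr)\Bigr\}
\end{align*}
up to an error of at most $C_0(\|w\|+\|\tilde w\|)^2$. Here $C_0$ is bounded by a universal polynomial in $B$, $\max(1,\sup|DF|)^B$, $\sup|D^2F|$ and $\E|e|$.
\end{myLemma}

\begin{proof}
The first two terms of \eqref{eq:second} involve only the values of $g_\tau$, so they belong to the error. So does the part of the third term in which the derivative falls on $w$ or $\tilde w$. The rest of $Dg_\tau$ is
\[
w\,\nabla\theta^\T\cos(\theta+\tau)-\tilde w\,\nabla\tilde\theta^\T\sin(\tilde\theta+\tau).
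\]
The average of $2\cos(a+\tau)\sin(b+\tau)$ is $\sin(b-a)$. The averages of $2\cos(a+\tau)\cos(b+\tau)$ and $2\sin(a+\tau)\sin(b+\tau)$ are both $\cos(a-b)$. Expanding gives the four terms.
\end{proof}

\subsection{Proof of Theorem \ref{thm:saddle}}

The right side of \eqref{eq:first} is the integral of $g$ against a finite vector measure. It therefore vanishes for every bounded Borel $g$. This settles the case $B=1$, so assume $B\ge2$.

\paragraph{Step 1: a resonance identity.}
Let $H\in\cF^1$, $w\in C^1_b$ and $c,\omega\in\reals^p$. Apply Lemma~\ref{lem:waves} with $\tilde w\equiv c$, $\theta=\xi\ip\omega H$ and $\tilde\theta(x)=\xi\ip\omega x$. Since $\cL''\ge0$, the sum in the lemma is bounded below uniformly in $\xi\ge1$. Divide it by $\xi$, average over $\xi\in[1,\Xi]$, and let $\Xi\to\infty$. The limit is nonnegative. Each sine averages to zero, and each factor $\cos(\xi\ip\omega\Delta)$ averages to $\one\{\ip\omega\Delta=0\}$. By Fubini's theorem, for almost every $\omega$ this indicator equals $\one\{\Delta=0\}$ almost surely. The limit is odd in $c$, so it is zero:
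\begin{multline}\label{eq:res}
\E\sum_{i<j<B}\one\{x_j=H(x_i)\}\,[c,\omega,w(x_i)]_{ij}\\
=\E\sum_{i<j<B}\one\{x_i=H(x_j)\}\,[w(x_j),DH(x_j)^\T\omega,c]_{ij}.
\end{multline}
By linearity this holds for every $\omega$. Both sides are integrals of $w$ against finite vector measures, so it holds for every bounded Borel $w$.

The non-cycling inputs are partitioned into the following Borel sets. The set $\cD_k$, $k\ge0$, consists of the points that first reach a fixed point of $F$ after $k$ steps. The set $\cN$ consists of the points whose iterates are all distinct.

\paragraph{Step 2: using the skip connections.}
Let $\cW=\{x:F(x)\text{ is not periodic}\}$, where fixed points count as periodic. This set contains $\cN$ and $\cD_k$ for $k\ge2$, and $F^{-1}(\cW)\subset\cW$.

Let $w$ vanish outside $\cW$ and take $H=F$ in \eqref{eq:res}. If $x_i=F(x_j)$ with $i<j$, then $F(x_j)$ is periodic and $w(x_j)=0$. So the right side is zero. If $x_j=F(x_i)$ with $j>i+1$, then $F(x_i)$ is periodic and $w(x_i)=0$. So only $j=i+1$ remains on the left. Summing over $c=\omega$ in an orthonormal basis gives
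\[
\E\sum_{i<B}\ip{\lambda_{i+2}}{w(x_i)}=0 .
\]
Apply this to $x\mapsto DF(F(x))w(x)$ and subtract it from $\cL'[w]=0$. By \eqref{eq:adj},
\[
\E\sum_{i<B}\ip{e(u)}{w(x_i)}=0 .
\]
The function $w-w\circ F$ also vanishes outside $\cW$, and for it the sum telescopes. With $T=F^B$, we obtain
\begin{equation}\label{eq:inv}
\E\ip{e(u)}{w(u)}=\E\ip{e(u)}{w(T(u))}\qquad\text{whenever $w$ vanishes outside $\cW$.}
\end{equation}

\paragraph{Step 3: inputs in $\cN$.}
We have $T^{-1}(\cN)=\cN$. So \eqref{eq:inv} says that the vector measure $e\one_{\cN}P$ is invariant under $T$. Its total variation $\mu=|e|\one_{\cN}P$ is then dominated by the image of $\mu$ under $T$. The two measures have the same mass, so $\mu$ is invariant.

Take $H=F^{B-1}$ in \eqref{eq:res}, with $w$ vanishing outside $\cN$. The right side is zero, and only $(i,j)=(0,B-1)$ remains on the left. Since $\lambda_B=e$, we get $J_{B-1,0}=0$ for $\mu$-almost every $u$. Hence $DT=J_{B-1}J_{B-1,0}J_0$ vanishes on the support of $\mu$.

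The map $T$ sends this support into itself and has bounded second derivative. So there is $r>0$ such that, for every $x$ in the support and every $n\ge1$, the map $T^n$ is $2^{-n}$-Lipschitz on the closed $r$-ball around $x$.

Suppose $\mu\ne0$. By the Poincar\'e recurrence theorem, some $x\in\cN$ in the support is a limit of a subsequence of $T^n(x)$. Choose $n\ge1$ with $|T^n(x)-x|\le r/2$. Then $T^n$ is a contraction of the $r$-ball around $x$ into itself. So the $T$-orbit of $x$ accumulates only on one periodic orbit, which must contain $x$. This contradicts $x\in\cN$. Hence $e=0$ almost surely on $\cN$.

\paragraph{Step 4: inputs in $\cD_k$ for $k\ge2$.}
Let $w$ vanish outside $\cD_k$. Iterating \eqref{eq:inv} gives $\E\ip e{w(u)}=\E\ip e{w(T^n(u))}$ for all $n$. An orbit visits $\cD_k$ at most once, so the right side tends to zero. Hence $e=0$ almost surely on $\cD_k$. Such inputs have all $\lambda_j=0$, and they contribute nothing to the identities below.

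\paragraph{Step 5: inputs in $\cD_1$.}
Let $q(z)=1+z+\dots+z^{B-1}$. Its roots are simple and nonzero. For $u\in\cD_1$, all the states $x_1,x_2,\dots$ coincide. Let $J$ be the Jacobian of $F$ there.

Take test functions that vanish outside $\cD_1$. By Step 4, only $i=0$ contributes to \eqref{eq:first}, and so $\lambda_1=q(J^\T)e=0$ almost surely on $\cD_1$. In \eqref{eq:res} with $H=F$, the right side vanishes, since $x_i=F(x_j)$ would make $x_j$ periodic. On the left only $i=0$ contributes. Summing over $c=\omega$ in an orthonormal basis gives
\[
0=\sum_{j=1}^{B-1}(J^\T)^{j-1}\lambda_{j+1}=q'(J^\T)e .
\]
Since $q$ and $q'$ are coprime, $e=0$ almost surely on $\cD_1$.

\paragraph{Step 6: inputs in $\cD_0$.}
Take test functions that vanish outside $\cD_0$. By Steps 4 and 5, only inputs $u\in\cD_0$ contribute. Let $J=DF(u)$, so that $\lambda_{j+1}=\sum_{k<B-j}(J^\T)^ke$. From \eqref{eq:first}, almost surely on $\cD_0$,
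\begin{equation}\label{eq:fixA}
0=\sum_{j<B}\lambda_{j+1}=\sum_{k<B}(B-k)(J^\T)^ke .
\end{equation}
The left side of \eqref{eq:res} is the same for $H=F$ and for $H$ the identity. Subtract the two right sides and use $(\bI-J)\sum_{i<j}J^{j-1-i}=\bI-J^j$. Almost surely on $\cD_0$, for all $a,\omega,c$,
\[
\sum_{j<B}\ip{\lambda_{j+1}}a\,\ip\omega{(\bI-J^j)c}=0 .
\]
Sum over $a=\omega$ in an orthonormal basis and use \eqref{eq:fixA}. This gives
\begin{equation}\label{eq:fixB}
0=\sum_{j<B}(J^\T)^j\lambda_{j+1}=\sum_{k<B}(k+1)(J^\T)^ke .
\end{equation}
Adding \eqref{eq:fixA} and \eqref{eq:fixB} yields $q(J^\T)e=0$. Then \eqref{eq:fixB} yields $J^\T q'(J^\T)e=0$. The polynomials $q(z)$ and $zq'(z)$ are coprime, so $e=0$.\qed

\subsection{Proof of Theorem \ref{thm:quant}}

Here $C$ denotes any quantity bounded by a universal polynomial in $p$, $B$, $M$ and $(1-\gamma)^{-1}$, and $O(a)$ denotes a term of size at most $Ca$. For both networks $e$ is $C^1$, with $|De|\le C$ and $|e(u)|\le C(1+|u|)$. Put $\psi=e/\sqrt{1+|e|^2}$, so that $\|\psi\|\le C$. By the Cauchy--Schwarz inequality,
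\[
(\E|e|^2)^2\le\E\ip e\psi\cdot\E\bigl[|e|^2\sqrt{1+|e|^2}\bigr]\le C\,\E\ip e\psi .
\]
So it suffices to bound $\E\ip e\psi$.

\paragraph{The gradient descent network.}
The states converge to the solution $x_\infty$ of $x_\infty-F(x_\infty)=u$, and $|x_j-x_\infty|\le C\gamma^j(1+|u|)$. Take
\[
g(x)=(\bI-DF(x))\,\psi(x-F(x)),
\]
so that $\|g\|\le C$. The derivatives of the states in this direction satisfy $d_0=0$ and $d_{j+1}=J_jd_j+g(x_j)$. Therefore
\[
d_{j+1}-\psi(u)=J_j\,(d_j-\psi(u))+O(\gamma^j(1+|u|)).
\]
It follows that $d_B=\psi(u)+O(\gamma^B(1+|u|))$. Since $\cL'[g]=\E\ip e{d_B}$, we obtain \eqref{eq:gdn}.

\paragraph{The Neumann network: setup.}
We may assume $\varepsilon_2\le1$, since $\E\ip e\psi\le C$. Let $z$ be the fixed point of $F$ and let $J=DF(z)$. Then $|x_j-z|\le C\gamma^j(1+|u|)$. Put
\[
\Gamma_n=\sum_{0\le l<n}D(F^l),\qquad\Gamma=\sum_{l\ge0}D(F^l),
\]
so that $\lambda_{i+1}=\Gamma_{B-i}(x_{i+1})^\T e$. The chain rule gives $|D(F^l)|\le\gamma^l$ and $|D^2(F^l)|\le C\gamma^l$. Hence $\Gamma$ is $C^1$, $\|\Gamma\|\le C$ and $\|\Gamma-\Gamma_n\|\le C\gamma^n$.

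Since $\Gamma(z)^{-1}=\bI-J$ has norm at most $2$, there is $r\ge1/C$ such that $|\Gamma(x)^{-1}|\le4$ for $|x-z|\le3r$. Choose a smooth $\chi:\reals^p\to[0,1]$ with $|\nabla\chi|\le C$, equal to $1$ for $|x-z|\le r$ and to $0$ for $|x-z|\ge2r$.

Because $|\sum_{n=1}^BJ^n|\le\gamma B$, there is a vector $c$ with $|c|\le C$ and
\begin{equation}\label{eq:c}
Bc-\sum_{n=1}^BJ^nc=\psi(z).
\end{equation}
Define
\begin{align*}
h(x)&=\psi(x)-\psi(F(x))+c,\\
g(x)&=\bigl[\chi\Gamma^{-1}+(1-\chi)\bI\bigr](F(x))\ h(x),\\
v(x)&=\bigl[(1-\chi)DF\bigr](F(x))\ h(x).
\end{align*}
All three have $C^1$ norm at most $C$. Let $S=\E\sum_{i<B}\ip{\lambda_{i+2}}{v(x_i)}$ and $Z_n=\chi(\Gamma-\Gamma_n)\Gamma^{-1}$. By \eqref{eq:first} and \eqref{eq:adj},
\[
\cL'[g]-S=\E\Bigl\langle e,\ \sum_{i<B}\bigl(\bI-Z_{B-i}(x_{i+1})\bigr)h(x_i)\Bigr\rangle .
\]
We have $\|Z_n\|\le C\gamma^n$, $Z_n(z)=J^n$ and $h(z)=c$. Hence
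\[
Z_{B-i}(x_{i+1})h(x_i)=J^{B-i}c+O(\gamma^B(1+|u|)).
\]
Also $\sum_{i<B}h(x_i)=\psi(u)-\psi(x_B)+Bc$. With \eqref{eq:c}, this gives
\begin{equation}\label{eq:almost}
\E\ip e\psi=\cL'[g]-S+O(\gamma^B)\le C\varepsilon_1+|S|+C\gamma^B .
\end{equation}

\paragraph{The Neumann network: bounding $S$.}
Choose a smooth $\zeta:\reals^p\to[0,1]$ with $|\nabla\zeta|\le C$, equal to $0$ for $|x-z|\le r/2$ and to $1$ for $|x-z|\ge r$. Let $\xi\ge1$, and let $\omega$ be a standard Gaussian vector independent of the data. Apply Lemma~\ref{lem:waves} with
\[
w=\pm v,\qquad\tilde w=\zeta\omega,\qquad\theta=\xi\ip\omega F,\qquad\tilde\theta(x)=\xi\ip\omega x,
\]
and average over $\omega$. The error in the lemma contributes $O(1)$.

Each of the four terms is the product of $\xi$, a polynomial in $\omega$, and a sine or cosine of $\xi\ip\omega\Delta$. The polynomial has degree at most three and coefficients $O(|e|)$. In the order of the lemma, $\Delta$ is
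\[
x_{i+1}-x_{j+1},\qquad x_i-x_j,\qquad x_{j+1}-x_i,\qquad x_j-x_{i+1}.
\]
The first and fourth terms vanish unless $v(x_i)\ne0$, which forces $|x_{i+1}-z|\ge r$. The second and third vanish unless $|x_i-z|\ge r/2$. Moreover, $|F^n(a)-a|\ge(1-\gamma)|a-z|$ for all $a$ and all $n\ge1$. So $|\Delta|\ge1/C$ in every nonzero term, except the fourth with $j=i+1$.

For a monomial $\pi$ of degree at most three and $Y\ne0$,
\[
\bigl|\E_\omega\,\pi(\omega)\exp(\mathrm i\ip\omega Y)\bigr|\le C(1+|Y|)^3\exp(-|Y|^2/2)\le C/|Y| .
\]
Taking $Y=\xi\Delta$ shows that the terms with $|\Delta|\ge1/C$ contribute $O(1)$ in total. In the remaining terms $\Delta=0$ and $\zeta(x_{i+1})=1$, and they sum to $\mp\xi S$.

Finally, $\|g_\tau\|\le C\xi(1+|\omega|)^2$. So \eqref{eq:ext} gives $\mp\xi S+C\ge-C\varepsilon_2\xi^2$ for both signs, that is,
\[
|S|\le C(\xi^{-1}+\varepsilon_2\xi).
\]
Take $\xi=\varepsilon_2^{-1/2}$, or let $\xi\to\infty$ if $\varepsilon_2=0$. With \eqref{eq:almost}, this proves \eqref{eq:nn}.\qed

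\subsection{Proof of Proposition \ref{prop:sharp}}

(a) Let $c=\E\bbeta$. The block $F+tg$ is $|t|\|g\|$-Lipschitz, so its estimator $\bhat_t$ is $(|t|\|g\|)^B$-Lipschitz. Since $\bbeta-c$ has mean zero,
\begin{align*}
\cL(F+tg)-\cL(F)&=\tfrac12\E|\bhat_t(u)-c|^2-\E\ip{\bhat_t(u)-\bhat_t(0)}{\bbeta-c}\\
&\ge-(|t|\|g\|)^B\,\E\bigl[|u|\,|\bbeta-c|\bigr].
\end{align*}

(b) Let $p=1$, let $\by=\bbeta$ be uniform on $[14,16]$, and let $\eta=2/3$. Then $u\in(9,11)$ and $f(u)=3u/2$. Choose a smooth $F$, locally constant outside a compact set, with $F=4$ on $[9,11]$ and
\[
F(4)=1,\quad F(1)=F(0)=0,\qquad F'(4)=-\tfrac23,\quad F'(1)=\tfrac12,\quad F'(0)=0 .
\]
The prescribed slopes and the difference quotients $0,\frac13,\frac35$ are smaller than $\frac34$ in absolute value, so we can arrange $|F'|\le\frac34$.

The states are $u,4,1,0,0,\dots$. So $e=5-\bbeta/3$, which has mean zero, and $\frac12\E e^2=1/54$. We have $\lambda_1=(1-\frac23(1+\frac12))e=0$. For $i\ge1$, the state $x_i$ is constant and $\lambda_{i+1}$ is a constant multiple of $e$. By \eqref{eq:first}, $\cL'=0$.

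(c) Keep the same data. Choose $F\in\cF^2$ with $F=2$ on $[9,11]$, $F(x)=\frac52-x$ near $2$, and $F(x)=x+\frac32$ near $\frac12$. The states are $u,2,\frac12,2,\frac12$, so $e$ is as in (b). Now
\[
(J_1,J_2,J_3)=(-1,1,-1),\qquad(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(0,e,0,e).
\]
As before, $\cL'=0$. The second term of \eqref{eq:second} is zero. In the third term, the summands with $i\ge1$ are constant multiples of $e$ and have mean zero. Those with $i=0$ add up to $e\,g'(2)\,(1+J_2J_1)\,g(u)=0$. Hence $\cL''[g]\ge0$ for all $g$.\qed

\subsection{Proof of Corollary \ref{cor:finite}}

We first show that almost every choice of hidden weights has the following interpolation property: at any $s\le NB$ distinct points, the values and Jacobians of $F_{\bW}-F_0$ can be prescribed arbitrarily.

If the property fails, there are distinct points $z_1,\dots,z_s$ and a unit vector $(c_i,c_i')_{i\le s}\in\reals^{s(p+1)}$ such that
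\[
h(a,b)=\sum_{i\le s}\Bigl(c_i\tanh(\ip a{z_i}+b)+\ip{c_i'}a\tanh'(\ip a{z_i}+b)\Bigr)
\]
vanishes at all $n$ hidden weights. The function $h$ is analytic. It is not identically zero, since $\tanh$ networks are dense in $C^1$ on compact sets \cite[Theorem 4.1]{pinkus}. So at each hidden weight, some partial derivative of $h$, possibly $h$ itself, vanishes and has nonzero gradient.

The parameters $(z_i,c_i,c_i')_{i\le s}$ range over a manifold of dimension $s(2p+1)-1<n$. For each of the countably many choices of $s$ and of the $n$ partial derivatives, the conditions above define a submanifold of codimension $n$ in the joint space of parameters and hidden weights. Its dimension is less than $n(p+1)$, so its projection to the hidden weights is a null set. This proves the interpolation property.

(a) Let $\bW$ be a local minimizer, and let $\mathcal Z$ be the set of states $x_j$, $j<B$, of the training inputs. Choose $\bW'$ so that $F_{\bW'}-F_0$ has value $0$ and Jacobian $\bI$ on $\mathcal Z$. Along the line $\bW+t\bW'$, the states and the loss do not change. So for small $t$ these points are local minimizers, and hence stationary.

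At $\bW+t\bW'$, each $J_j$ is replaced by $J_j+t\bI$. The derivative of the loss in a direction $g$ is therefore a polynomial in $t$, and its coefficient of $t^{B-1}$ is $\E\ip e{\bC_Bg(u)}$. This coefficient must vanish. The values of $g$ on $\mathcal Z$ are arbitrary, so $e=0$. Since the inputs are distinct, the training loss is zero.

(b) The loss is real analytic in $\bW$. We use two standard facts. A bounded gradient flow trajectory of an analytic function converges to a critical point \cite{loj}. The initial points whose gradient flow converges to a critical point with a negative Hessian eigenvalue form a null set \cite{bah}.

So for almost every initial point, a bounded trajectory has a limit with zero gradient and positive semidefinite Hessian in $\bW$. The forms \eqref{eq:first} and \eqref{eq:second} depend only on the values and Jacobians of $g$ at the states of the training inputs. By the interpolation property, the limit is second-order stationary in function space, and Theorem~\ref{thm:saddle} applies.\qed

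\end{document}
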